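# Sharp smoothness and accuracy requirements for the global regularization of cardinality-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kanzow, Raharja and Schwartz proved that a certain regularization method for problems with the constraint $\|x\|_0\le s$ has CC-AM-stationary limit points for all $C^1$ data and all vanishing subproblem tolerances. They left open whether this theory extends to the global regularization of Scholtes. We determine how far it does for $s\ge2$, parameters $t_k=t_0\sigma^k$ and tolerances $O(t_k^\alpha)$. We assume that the standard constraints have Hölder smoothness $r>1$ and, taken without the cardinality constraint, satisfy the Mangasarian–Fromovitz condition. If $r\ge2s-1$ and $s/r+1/\alpha\le1$, then all limit points are CC-AM-stationary for almost every $t_0$. If either inequality fails, we construct a problem on which, for every $t_0$, the method can converge to a point that is not CC-AM-stationary. For $r<2s-1$, the iterates in this example are nondegenerate local minimizers of the subproblems. We also find the sharp bound on the Hausdorff dimension of the set of exceptional $t_0$. None of these bounds depends on the number of variables.

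**Keywords** Cardinality constraints · Sequential optimality condition · Scholtes regularization · Inexact stationary points · Sard's theorem

## 1 Introduction

This paper deals with the *cardinality-constrained (CC) problem*

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ \|x\|_0\le s. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are at least continuously differentiable, $\|x\|_0$ counts the nonzero entries of $x$, and $1\le s<n$.

Burdakov, Kanzow and Schwartz [6] rewrote (1.1) as a continuous problem with an orthogonality constraint, to which regularization methods for complementarity constraints can be adapted. For the method from [11], Kanzow, Raharja and Schwartz [10, Theorem 5.3] showed that every limit point satisfies a sequential optimality condition called CC-AM-stationarity. Their result needs no constraint qualification, no additional smoothness, and no relation between the tolerances and the regularization parameters. In [10, Sect. 7], they leave the corresponding theory for the global regularization of Scholtes [15] as an open problem.

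The closest result for the latter method is due to Branda, Bucher, Červinka and Schwartz [3, Theorem 3.1]. They obtain stationary limits of exact KKT points under CC-MFCQ, a Mangasarian–Fromovitz condition that includes the gradients of the vanishing variables. The recent general scheme of Broesamle [4] uses the same condition, and [5, 13] study local convergence under second-order assumptions. These results do not cover problems in which the standard constraints meet the cardinality constraint degenerately. In such problems, minimizers may have no multipliers, and a sequential condition is needed.

Our results apply to such problems. We only require the usual Mangasarian–Fromovitz constraint qualification (MFCQ) for the system $g\le0$, $h=0$ by itself. Suppose that $g,h$ have smoothness $r>1$, that $t_k=t_0\sigma^k$, and that the $k$th subproblem is solved with tolerance $O(t_k^\alpha)$. For $s\ge2$, we prove that CC-AM-stationarity of all limit points is guaranteed for almost every $t_0$ if and only if

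$$r\ge2s-1\qquad\text{and}\qquad \frac sr+\frac1\alpha\le1. \tag{1.2}$$

If (1.2) is violated, there is a single problem on which the method can fail for every $t_0$. Thus, even with exact subproblem solutions, each additional nonzero component costs two derivatives. If (1.2) holds, the set of exceptional $t_0$ has Hausdorff dimension at most

$$d:=\max\left\{\frac{2s}{r+1},\ \frac{s}{r(1-1/\alpha)}\right\}, \tag{1.3}$$

and this bound is best possible. An example shows that MFCQ cannot be omitted.

Sard-type theorems have been used to obtain constraint qualifications for almost all perturbations of a problem [2, 16]. Here we need a quantitative statement as $t\downarrow0$. We use Yomdin's method of covering near-critical values by means of Taylor polynomials [18], and we differentiate the constraints along semialgebraic curves as in [2]. The borderline cases, which correspond to the refinements of Sard's theorem in [1, 14], are handled by a packing argument on the coordinate subspaces. Our main example builds on the classical functions with large sets of critical values [9, 17].

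Sect. 2 collects the required definitions. In Sect. 3 we show that the method can fail only at nearly critical parameters, and Sect. 4 estimates the size of this set. The matching examples are constructed in Sect. 5. Sect. 6 combines the two bounds, and Sect. 7 contains some final remarks.

*Notation:* We write $e$ for the all-ones vector, $e_i$ for the unit vectors and $\circ$ for the componentwise product. We put $I_g(x):=\{i\mid g_i(x)=0\}$, $I_\pm(x):=\{i\mid x_i\ne0\}$ and $a_+:=\max\{a,0\}$. For an index set $S$, the vector $x_S$ is the projection of $x$ onto $\mathbb R^S:=\operatorname{span}\{e_i\mid i\in S\}$. The $d$-dimensional Hausdorff measure is $\mathcal H^d$. The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line.

## 2 Preliminaries

We begin with the optimality condition from [10, Definition 3.1].

**Definition 2.1** A feasible point $\hat x$ of (1.1) is *CC-AM-stationary* if there are $x^k\to\hat x$ and $(\lambda^k,\mu^k,\gamma^k)\in\mathbb R^m_+\times\mathbb R^p\times\mathbb R^n$ such that

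(a) $\nabla f(x^k)+\nabla g(x^k)\lambda^k+\nabla h(x^k)\mu^k+\gamma^k\to0$,

(b) $\lambda^k_i=0$ for $i\notin I_g(\hat x)$ and $\gamma^k_i=0$ for $i\in I_\pm(\hat x)$.

Let $K_{\hat x}(x)$ be the cone of all vectors $\nabla g(x)\lambda+\nabla h(x)\mu+\gamma$ whose multipliers satisfy $\lambda\ge0$ and (b). The point $\hat x$ is *CC-M-stationary* if $-\nabla f(\hat x)\in K_{\hat x}(\hat x)$. It is *CC-AM-regular* if $\limsup_{x\to\hat x}K_{\hat x}(x)\subseteq K_{\hat x}(\hat x)$. Local minimizers are always CC-AM-stationary, and CC-AM-stationary points that are CC-AM-regular are CC-M-stationary [10, Theorems 3.2 and 4.7].

The global regularization of the reformulation used in [10] is

$$NLP(t):\qquad\min_{x,y}f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\Phi(x,y,t)\le0,$$

where $t>0$ and

$$\Phi(x,y,t):=\big(n-s-e^Ty,\ \ y-e,\ \ x\circ y-te,\ \ -x\circ y-te\big).$$

We measure inexactness as in [10, 12].

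**Definition 2.2** Let $\epsilon\ge0$. A pair $(x,y)$ is *$\epsilon$-stationary* for $NLP(t)$ if there are multipliers $\lambda,\mu$ for $g,h$ and $(\zeta,\eta,\gamma^+,\gamma^-)$ for $\Phi$ such that, with $\gamma:=\gamma^+-\gamma^-$,

- $(S_1)$ $\|\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu+\gamma\circ y\|\le\epsilon$,
- $(S_2)$ $\|-\zeta e+\eta+\gamma\circ x\|\le\epsilon$,
- $(S_3)$ $|h_i(x)|\le\epsilon$ for all $i$, and each inequality constraint, with value $v$ and multiplier $u$, satisfies $v\le\epsilon$, $u\ge-\epsilon$ and $|uv|\le\epsilon$.

Throughout, $\sigma\in(0,1)$ is fixed and $t_k:=t_0\sigma^k$.

**Definition 2.3** Let $\alpha\in(0,\infty]$. We call $t_0>0$ *exceptional* if, for $k$ in some infinite subset of $\mathbb N$, there are $\epsilon_k$-stationary points $(x^k,y^k)$ of $NLP(t_k)$ with $\epsilon_k=O(t_k^\alpha)$ such that $x^k$ converges to a point that is not CC-AM-stationary. For $\alpha=\infty$ we require $\epsilon_k=0$. The set of exceptional values is denoted by $E_\alpha$.

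Note that $\sigma E_\alpha=E_\alpha$, and that $E_{\alpha'}\subseteq E_\alpha$ for $\alpha'\ge\alpha$.

For real $r>1$, write $r=i_r+\beta$ with $i_r\in\mathbb N$ and $\beta\in(0,1]$. A map has *smoothness $r$* if its derivatives of order $i_r$ exist and are locally $\beta$-Hölder continuous. For integer $r$, this includes all $C^r$ maps.

**Definition 2.4** Problem (1.1) is *$r$-admissible* if $f\in C^1$, the maps $g,h$ have smoothness $r$, and the system $g\le0$, $h=0$ satisfies MFCQ at every feasible point of (1.1).

Admissibility is not a constraint qualification for (1.1). For instance, the problem in [10, Example 4.5] is $r$-admissible for all $r$, and its global minimizer is not CC-M-stationary.

Finally, we need a standard fact from semialgebraic geometry.

**Lemma 2.5** *For each $N\in\mathbb N$ there is a constant $C_N$ with the following property. Let $A\subseteq\mathbb R\times\mathbb R^{N'}$, $N'\le N$, be defined by at most $N$ polynomial equations and inequalities of degree at most $N$. Then the projection of $A$ onto the first factor is a union of at most $C_N$ points and open intervals. On each of these intervals there is a $C^1$ map $z$ with monotone components such that $(t,z(t))\in A$.*

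To obtain this, regard the coefficients of the polynomials as parameters and apply definable choice, the $C^1$ monotonicity theorem and uniform finiteness [7, Chaps. 3, 6 and 7]. In particular, $C_N$ does not depend on the coefficients.

## 3 A necessary condition for failure

In this section, $1<\alpha<\infty$. We consider a sequence as in Definition 2.3, with limit $\hat x$, and omit the index $k$. All estimates are meant for large $k$. The first result shows that the multipliers $\Gamma_i:=\gamma_i^++\gamma_i^-$ must grow quickly. Its use of the constraint on $e^Ty$ goes back to the proof of [3, Theorem 3.1].

**Lemma 3.1** *The vectors $y$ are bounded and $\hat x$ is feasible for (1.1). Put $\Gamma:=\sum_i\Gamma_i$. Along a subsequence, there is an index set $S$ with $|S|=s$ such that*

(a) $\|x-x_S\|=O(t)$,

(b) $\Gamma\ge ct^{-2}$ *and* $\|(\zeta,\eta,\gamma^+,\gamma^-)\|=O(\Gamma)$,

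(c) $\sum_{i\notin S}\gamma_ix_iy_i\ge ct\Gamma$.

*Proof* By $(S_3)$, we have $1-y_i\ge-\epsilon$ and $\sum_i(1-y_i)\le s+\epsilon$, so $y$ is bounded. Let $S$ contain the indices of the $s$ smallest entries of $y$. After passing to a subsequence, $S$ is fixed. For $i\notin S$, the same inequalities give $(s+1)(1-y_i)\le s+n\epsilon$, and therefore

$$y_i\ge\frac1{s+2}\qquad\forall i\notin S. \tag{3.1}$$

Together with $|x_iy_i|\le t+\epsilon$, this proves (a). Feasibility of $\hat x$ follows from (a) and $(S_3)$.

We next claim that

$$\zeta\ge c/t. \tag{3.2}$$

Otherwise $\zeta t\to0$ on a subsequence. For $i\in I_\pm(\hat x)$, we have $y_i=O(t)$ and hence $|\eta_i|\le2\epsilon$. Then $(S_2)$ gives $\gamma_i=O(|\zeta|+\epsilon)$, so $\gamma_iy_i\to0$. Moreover, $(S_3)$ gives $\lambda_i\to0$ for $i\notin I_g(\hat x)$. Delete these terms from $(S_1)$ and replace the remaining $\lambda_i$ by $\lambda_i+\epsilon\ge0$. This shows that $\hat x$ is CC-AM-stationary, a contradiction.

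Condition $(S_3)$ implies $\Gamma_i\ge|\gamma_i|-2\epsilon$ and

$$\gamma_ix_iy_i=t\Gamma_i+O(\epsilon),\qquad \eta_iy_i=\eta_i+O(\epsilon). \tag{3.3}$$

Multiplying row $i$ of $(S_2)$ by $y_i$, we obtain

$$\zeta y_i=\eta_i+t\Gamma_i+O(\epsilon). \tag{3.4}$$

Since $\eta_i,\gamma_i^\pm\ge-\epsilon$, it follows that $\eta_i=O(\zeta)$ and $\gamma_i^\pm=O(\zeta/t)$.

If $y_i\le1/2$, then $|\eta_i|\le2\epsilon$, and $(S_2)$ yields $\gamma_ix_i\ge\zeta-3\epsilon$. As $x$ is bounded, this gives $\Gamma_i\ge c\zeta$, and (3.4) gives $y_i\ge ct$. Hence $y_i\ge ct$ for all $i$. Because $|n-s-e^Ty|\le\epsilon/\zeta=o(t)$, we get

$$\sum_{i\notin S}(1-y_i)=(n-s-e^Ty)+\sum_{i\in S}y_i\ge ct.$$

So some $j\notin S$ satisfies $1-y_j\ge ct$, and then $\eta_j=O(\epsilon/t)=o(1)$. By (3.1) and (3.4), we have $t\Gamma_j\ge c\zeta$. Consequently $c\zeta\le t\Gamma\le C\zeta$, which together with (3.2) proves (b). Finally, (3.3) gives $\sum_{i\notin S}\gamma_ix_iy_i\ge t\Gamma_j-O(\epsilon)\ge ct\Gamma$. □

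Dividing the multipliers by $\Gamma$ leads to a condition that no longer involves $f$.

**Definition 3.2** Let $J\subseteq\{1,\dots,m\}$, let $S\subseteq\{1,\dots,n\}$ with $|S|=s$, and let $M\in\mathbb N$. Put $G:=((g_i)_{i\in J},h)$. A pair $(x,t)$ with $t>0$ is *nearly critical* if there are vectors $y,\nu,\pi$ such that, with $\Phi$ evaluated at $(x,y,t)$,

- $(N_1)$ $\|(x,y,\nu,\pi)\|\le M$ and $\|x-x_S\|\le Mt$,
- $(N_2)$ $\|G(x)\|\le Mt^\alpha$ and $|\pi_j\Phi_j|\le Mt^{\alpha+2}$ for all $j$,
- $(N_3)$ $\|\nabla G(x)\nu+\nabla_x\Phi\,\pi\|\le Mt^2$, $\ \|\nabla_y\Phi\,\pi\|\le Mt^\alpha$ and $\pi^T\partial_t\Phi=-1$,
- $(N_4)$ $t/M\le\|G(x_S)\|\le Mt$.

We denote by $B(J,S,M)$ the set of all $t$ that occur in such a pair.

**Proposition 3.3** *Let (1.1) be $r$-admissible and $t_0\in E_\alpha$. Then there is a triple $(J,S,M)$ such that $t_k\in B(J,S,M)$ for infinitely many $k$.*

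*Proof* Take the subsequence and the set $S$ from Lemma 3.1. By $(S_1)$, we have $\nabla g(x)\lambda+\nabla h(x)\mu=O(\Gamma)$. This implies $\|(\lambda,\mu)\|=O(\Gamma)$. Otherwise, dividing by $\|(\lambda,\mu)\|$ and passing to a limit would give a nonzero pair $(\bar\lambda,\bar\mu)$ with $\bar\lambda\ge0$ supported on $I_g(\hat x)$ and $\nabla g(\hat x)\bar\lambda+\nabla h(\hat x)\bar\mu=0$, contradicting MFCQ.

We may assume that $J:=\{i\mid|g_i(x)|\le\epsilon\}$ is independent of $k$. For $i\notin J$, condition $(S_3)$ gives $|\lambda_i|\le1$. Define

$$\nu:=\big((\lambda_i)_{i\in J},\mu\big)/\Gamma,\qquad\pi:=(\zeta,\eta,\gamma^+,\gamma^-)/\Gamma.$$

For large $M$, conditions $(N_1)$–$(N_3)$ now follow from $(S_1)$–$(S_3)$ and Lemma 3.1(a), (b). The upper bound in $(N_4)$ holds because $G$ is locally Lipschitz continuous. For the lower bound, Lemma 3.1(c) gives

$$\nu^TG(x_S)=\nu^TG(x)-(\nabla G(x)\nu)^T(x-x_S)+o(t)=\frac1\Gamma\sum_{i\notin S}\gamma_ix_iy_i+o(t)\ge ct.$$

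Since $\nu$ is bounded, the claim follows. □

## 4 An upper bound for the exceptional set

By $(N_1)$, nearly critical points lie close to an $s$-dimensional subspace. This is why $n$ does not appear in the next result.

**Theorem 4.1** *Let $r\ge3$ and $\alpha\in(1,\infty]$, and suppose that the number $d$ from (1.3) satisfies $d\le1$. Then $\mathcal H^d(E_\alpha)=0$ for every $r$-admissible problem.*

*Proof* The value of $d$ is the same for $\alpha=\infty$ and for all large finite $\alpha$, so we may assume $\alpha<\infty$. Put $a:=r-s/d$, $\tau_k:=\sigma^k$ and $\rho_k:=\tau_k^{1/a}$. By (1.3), we have $a\ge(r-1)/2\ge1$ and $a\ge r/\alpha$. Hence

$$\tau_k\le\rho_k,\qquad\tau_k^2\le\rho_k^{r-1},\qquad\tau_k^\alpha\le\rho_k^r=\tau_k\rho_k^{s/d}. \tag{4.1}$$

Fix $(J,S,M)$ and let $B_k:=B(J,S,M)\cap[\sigma\tau_k,\tau_k]$. Tile $\mathbb R^S$ by closed cubes of side $\rho_k$. Call a cube $Q$ *marked at level $k$* if $x_S\in Q$ for some nearly critical pair $(x,t)$ with $t\in B_k$. Let $N_k$ be the number of these cubes.

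For a marked cube $Q$ with center $x_Q$, let $P$ be the Taylor polynomial of $G$ at $x_Q$ of degree $i_r$. At all points within distance $(M+\sqrt s)\rho_k$ of $x_Q$, we have

$$\|G-P\|\le C\rho_k^r,\qquad\|\nabla G-\nabla P\|\le C\rho_k^{r-1}. \tag{4.2}$$

All marked cubes lie in one bounded set, so the constants here and below are independent of $Q$ and $k$.

*Step 1: The set $B_k$ can be covered by $CN_k$ intervals of length $C\rho_k^r$.* Fix a marked cube $Q$ and omit the index $k$. Let $(x,t)$ be any nearly critical pair with $x_S\in Q$ and $t\in B_k$. By (4.1) and (4.2), it gives a solution $(t,x,y,\nu,\pi,u,v)$ of the system

$$\begin{gathered}
\sigma\tau\le t\le\tau,\qquad\|(x,y,\nu,\pi)\|\le M,\qquad\|x-x_Q\|\le(M+\sqrt s)\rho,\\
u=P(x),\qquad v=\Phi(x,y,t),\qquad\|u\|\le C\rho^r,\qquad|\pi_jv_j|\le M\tau^{\alpha+2}\ \ \forall j,\\
\|\nabla P(x)\nu+\nabla_x\Phi\,\pi\|\le C\rho^{r-1},\qquad\|\nabla_y\Phi\,\pi\|\le C\rho^r,\qquad\pi^T\partial_t\Phi=-1.
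\end{gathered}$$

After squaring the norms, Lemma 2.5 applies to this system with $N$ independent of $Q$ and $k$. Let $I$ be one of the resulting intervals. Along the corresponding curve, the chain rule yields

$$\nu^Tu'+\pi^Tv'=(\nabla P(x)\nu+\nabla_x\Phi\,\pi)^Tx'+(\nabla_y\Phi\,\pi)^Ty'-1.$$

Therefore

$$1\le C\rho^{r-1}\|x'\|_1+C\rho^r\|y'\|_1+M\|u'\|_1+M\sum_j\min\Big\{1,\frac{\tau^{\alpha+2}}{|v_j|}\Big\}|v_j'|.$$

The components of $x,y,u,v$ are monotone. Their ranges have lengths $O(\rho)$, $O(1)$, $O(\rho^r)$ and $O(1)$, respectively. Integration over $I$ thus gives

$$|I|\le C\rho^r+C\tau^{\alpha+2}(1+|\log\tau|)\le C\rho^r.$$

Each marked cube contributes at most $C_N$ points and intervals, which proves Step 1.

*Step 2: We have $\sum_kN_k\rho_k^s<\infty$.* Let $Q$ be marked at a sufficiently large level $k$. Since $\rho_k^r=o(\tau_k)$, condition $(N_4)$ and (4.2) imply $\max_Q\|P\|\ge\sigma\tau_k/(2M)$.

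Rescale $Q$ to the unit cube and use the equivalence of norms on polynomials of bounded degree. This shows that the Lipschitz constant of $P$ on $Q$ is at most $C\rho_k^{-1}\max_Q\|P\|$. Hence there is a constant $c_0>0$ such that $Q$ contains an open ball $D_Q\subseteq\mathbb R^S$ of radius $2c_0\rho_k$ on which $\|P\|\ge\frac12\max_Q\|P\|$. Using (4.2) again, we get

$$\|G\|\ge\frac{\sigma\tau_k}{8M}\qquad\text{on }D_Q. \tag{4.3}$$

Let $D_Q'$ be the concentric open ball of radius $c_0\rho_k$. Choose $k_1\in\mathbb N$ with $M\sigma^{k_1}<\sigma/(8M)$ and $\sqrt s\,\sigma^{k_1/a}<c_0$.

A cube marked at a level $k'\ge k+k_1$ contains a point with $\|G\|\le M\tau_{k'}$, by $(N_4)$. By (4.3), this point is not in $D_Q$. The diameter of that cube is less than $c_0\rho_k$, so the cube does not meet $D_Q'$.

Balls of the same level are disjoint. It follows that every point belongs to at most $k_1$ of the balls $D_Q'$. As they all lie in a bounded set, the sum of their volumes is finite. This proves Step 2.

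*Step 3: Conclusion.* By Step 1 and (4.1), the set $\sigma^{-k}B_k$ is covered by $CN_k$ intervals of length $C\rho_k^{s/d}$. The $d$th powers of these lengths, summed over all $k\ge k_0$, add up to at most $C\sum_{k\ge k_0}N_k\rho_k^s$. By Step 2, this tends to zero as $k_0\to\infty$. Hence the points that lie in infinitely many of the sets $\sigma^{-k}B_k$ form an $\mathcal H^d$-null set.

By Proposition 3.3, the set $E_\alpha\cap[\sigma,1]$ is contained in the union of these null sets over the countably many triples $(J,S,M)$. The assertion follows from $\sigma E_\alpha=E_\alpha$. □

## 5 A matching lower bound

We call a KKT point a *nondegenerate local minimizer* if it satisfies the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition. The aim of this section is the following result.

**Theorem 5.1** *Let $s\ge2$, $r>1$ and $\alpha\in(1,\infty]$. Let $\delta\in(0,1]$ satisfy $\delta<d$, with $d$ from (1.3). Then there are an $r$-admissible problem with $n=s+2$, $m=p=1$ and $f\in C^\infty$, a feasible point $\hat x$, and a set $T\subseteq(0,\infty)$ such that the following statements hold:*

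(a) *The point $\hat x$ is not CC-AM-stationary.*

(b) *The set $T$ has Hausdorff dimension $\delta$. If $\delta=1$, then $T=(0,\infty)$.*

(c) *For each $t_0\in T$ and all large $k$, there are $\epsilon_k$-stationary points $(x^k,y^k)$ of $NLP(t_k)$ with $x^k\to\hat x$ and $\epsilon_k=o(t_k^\alpha)$, where $\epsilon_k=0$ if $\alpha=\infty$.*

(d) *If $\delta<2s/(r+1)$, these points are nondegenerate local minimizers of $NLP(t_k)$.*

The constraint function will be assembled from monotone staircases. For $q\in(0,1/2)$ and $\omega\in\{0,1\}^l$, consider the intervals

$$I_\omega:=(1-q)\sum_{j=1}^l\omega_jq^{j-1}+[0,q^l]\ \subseteq[0,1].$$

**Lemma 5.2** *Let $\kappa>0$ with $q^\kappa\le1/2$. For every $l\in\mathbb N$ there is a nondecreasing $C^\infty$ function $A_{l,\kappa}:\mathbb R\to[0,2]$ such that*

$$A_{l,\kappa}=\sum_{j=1}^l\omega_jq^{\kappa(j-1)}\ \text{ on }I_\omega,\qquad\big|A_{l,\kappa}^{(i)}\big|\le C_i\,q^{-l(i-\kappa)_+}\quad\forall i\ge0,$$

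*where $C_i$ is independent of $l$.*

*Proof* Consider two neighboring intervals whose addresses first differ at position $j$. The gap between them has length $(1-2q)q^{j-1}$. Since $q^\kappa\le1/2$, the prescribed value increases across this gap by an amount in $[0,q^{\kappa(j-1)}]$.

Fill each gap with a rescaled copy of one fixed nondecreasing $C^\infty$ step function that is constant near its endpoints, and extend by constants outside $[0,1]$. For $i\ge1$, the $i$th derivative on the gap is bounded by $C_iq^{(j-1)(\kappa-i)}\le C_iq^{-l(i-\kappa)_+}$. □

The idea is to let each of the $s$ nonzero variables encode every $s$th digit of $1/t_0$. The resulting plateau supplies a stationary point of $NLP(t_k)$, while monotonicity in $x_1$ excludes CC-AM-stationarity of the limit.

*Proof of Theorem 5.1* We may assume $r>2$. Indeed, if $r\le2$, we replace $r$ by $5/2$, for which $\delta<2s/(r+1)$ still holds.

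*Step 1: Choice of exponents.* We distinguish two cases.

Case 1: $\delta<2s/(r+1)$. Choose $\kappa$ and $a$ with

$$\frac{r+1}2<\kappa<\frac s\delta,\qquad\frac{r-1}2<a<\kappa-1.$$

Case 2: $\delta\ge2s/(r+1)$. Then $\delta<d$ forces $\alpha<\infty$ and $r(1-1/\alpha)<s/\delta\le(r+1)/2$. We can therefore choose $\kappa$ and $a$ with

$$r\Big(1-\frac1\alpha\Big)<\kappa<\frac s\delta,\qquad r-\kappa<a<\frac\kappa{\alpha-1}.$$

In both cases $a>(r-1)/2$ and $a+\kappa>r$. Thus $\theta:=\min\{\kappa,a+1\}$ satisfies

$$a+\theta>r. \tag{5.1}$$

Put $b:=2^{-1/\delta}\le1/2$ and $q:=b^{s/\kappa}<1/2$. For $k\ge1$, let $l_k$ be the least integer with $q^{l_k}\le\sigma^{k/a}$. Set $\rho_k:=q^{l_k}$ and $L_k:=1/(8k^2)$. Then $\rho_k^a\le\sigma^k\le C\rho_k^a$.

*Step 2: The constraint function.* Define

$$U_k(v):=A_{l_k,\kappa}\Big(\frac{v-1/k}{L_k}\Big),\qquad R_k(v):=\frac1k+L_k\Big((1-q)A_{l_k,1}\Big(\frac{v-1/k}{L_k}\Big)+\frac{\rho_k}2\Big).$$

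On each interval $1/k+L_kI_\omega$ with $\omega\in\{0,1\}^{l_k}$, both functions are constant, and $R_k$ equals the midpoint of the interval. A product of $s$ such intervals will be called a *cell*. For $w\in(-2,2)^s$, let

$$\Psi_k(w):=\sigma^{-k}\Big(1+\frac{1-b}\sigma\sum_{i=1}^sb^{i-1}U_k(w_i)\Big)-s+\sum_{i=1}^sR_k(w_i)-\sum_{i=2}^s\big(w_i-R_k(w_i)\big)^2.$$

This function is nondecreasing in $w_1$, and there is a $k_0$ such that $\sigma^k\Psi_k\ge1/2$ for all $k\ge k_0$. Take a nonnegative $C^\infty$ function $\chi$ that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$, and put

$$\phi_k(w):=\chi\Big(\frac{w_2-1/k}{L_k}\Big)\frac1{\Psi_k(w)},\qquad\phi:=\sum_{k\ge k_0}\phi_k.$$

The summands have disjoint supports. The function $\phi$ is nonincreasing in $w_1$ and vanishes for $w_2=0$.

We verify that $\phi$ has smoothness $r$. For $i\ge1$, Lemma 5.2 gives

$$\|\nabla^i(\sigma^k\Psi_k)\|_\infty\le C_ik^{2i}\big(\rho_k^{-(i-\kappa)_+}+\rho_k^{a+1-i}\big)\le 2C_ik^{2i}\rho_k^{-(i-\theta)_+}.$$

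Since $(i-\theta)_++(j-\theta)_+\le(i+j-\theta)_+$, the product and chain rules imply

$$\|\nabla^i\phi_k\|_\infty\le C_i'k^{2i}\rho_k^{a-(i-\theta)_+}\qquad\forall i\ge0. \tag{5.2}$$

Recall that $r=i_r+\beta$, where now $i_r\ge2$. By (5.1), the exponent of $\rho_k$ in (5.2) is positive for $i\le i_r$. As $\rho_k$ decays geometrically, the series for $\phi$ converges in $C^{i_r}$.

If $i_r<\theta$, then $a\ge\theta-1>1$. The exponent is then also positive for $i=i_r+1$, so $\phi\in C^{i_r+1}$. If $i_r\ge\theta$, the $\beta$-Hölder seminorm of $\nabla^{i_r}\phi_k$ is at most

$$C\|\nabla^{i_r}\phi_k\|_\infty^{1-\beta}\|\nabla^{i_r+1}\phi_k\|_\infty^\beta\le Ck^{2r}\rho_k^{a+\theta-r},$$

which is summable by (5.1). In either case, $\phi$ has smoothness $r$.

*Step 3: The problem.* Choose a nondecreasing $C^\infty$ function $\psi:\mathbb R\to(-2,2)$ with $\psi(u)=1-1/u$ on $[1/2,2]$, and let $w(x):=(\psi(x_1),\dots,\psi(x_s))$. Consider (1.1) with

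$$f(x):=-\sum_{i=1}^s\psi(x_i),\qquad g(x):=\phi(w(x))-x_{s+1}+x_{s+2},\qquad h(x):=x_{s+2}.$$

The gradients of $g$ and $h$ are linearly independent everywhere, so the problem is $r$-admissible. The point $\hat x:=(1,\dots,1,0,0)^T$ is feasible.

We have $\partial_1f(\hat x)=-1$, whereas $\partial_1g\le0$ and $\partial_1h=0$ everywhere. Since $1\in I_\pm(\hat x)$, the first component of the vector in Definition 2.1(a) has limit superior at most $-1$. This proves (a).

Let $T_0$ consist of all $t_0$ of the form

$$\frac1{t_0}=1+\frac{1-b}\sigma\sum_{j=0}^\infty\xi_jb^j,\qquad\xi_j\in\{0,1\}, \tag{5.3}$$

and put $T:=\bigcup_{j\in\mathbb Z}\sigma^jT_0$. The sums in (5.3) form a self-similar set of dimension $\log2/\log(1/b)=\delta$, see [8, Theorem 9.3]. Hence $T$ has dimension $\delta$. For $\delta=1$, the right-hand side of (5.3) fills $[1,1+1/\sigma]$, so $[\sigma,1]\subseteq T_0$. This proves (b). After an index shift, it suffices to prove (c) and (d) for $t_0\in T_0$.

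*Step 4: The iterates.* Let $k$ be large and $t:=t_k$. Select the cell whose $i$th factor has the address $(\xi_{s(j-1)+i-1})_{j=1}^{l_k}$, and let $z$ be its center. Since $q^\kappa=b^s$, we have on this cell

$$\sum_{i=1}^sb^{i-1}U_k(w_i)=\sum_{j<sl_k}\xi_jb^j.$$

Consequently, there is a number $\Delta$ with $0\le\Delta\le\sigma^{-k-1}\rho_k^\kappa$ such that, on the cell,

$$\frac1{\phi(w)}=\frac1t-\Delta-s+\sum_{i=1}^sz_i-\sum_{i=2}^s(w_i-z_i)^2. \tag{5.4}$$

In Case 1, put $\bar w:=z-\Delta e_1$. This is an interior point of the cell, because $\Delta=O(\rho_k^{\kappa-a})=o(L_k\rho_k)$. In Case 2, put $\bar w:=z$. In both cases, (5.4) gives $\nabla\phi(\bar w)=0$. Define $(x,y)=(x^k,y^k)$ by

$$x_i:=\frac1{1-\bar w_i}\ \ (i\le s),\qquad\frac1{x_{s+1}}:=\frac1t-\sum_{i=1}^s\frac1{x_i},\qquad x_{s+2}:=x_{s+1}-\phi(\bar w),$$

$$y_i:=t/x_i\ \ (i\le s+1),\qquad y_{s+2}:=1.$$

Then $w(x)=\bar w$, $g(x)=0$ and $e^Ty=2=n-s$. For $i\le s+1$, we have $x_iy_i=t$ and $0<y_i<1$.

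In Case 1, (5.4) gives $x_{s+2}=0$. In Case 2, it gives $1/\phi(\bar w)=1/x_{s+1}-\Delta$. Since $t\Delta\to0$ and $x_{s+1}/t\to1$, we then have

$$|x_{s+2}|=O(t^2\Delta)=O(t^{1+\kappa/a})=o(t^\alpha).$$

In both cases, $x^k\to\hat x$ and $|x_{s+2}y_{s+2}|<t$. Now choose the multipliers

$$\lambda=-\mu=\frac1{x_{s+1}^2},\qquad\zeta=\eta_{s+2}=\frac1t,\qquad\gamma_i^+=\frac1{tx_i}\ \ (i\le s+1),$$

and set all others to zero. Then $\gamma_iy_i=1/x_i^2$ for $i\le s+1$. For $i\le s$, we also have $\partial_if(x)=-1/x_i^2$ and $\partial_ig(x)=0$. Hence the vectors in $(S_1)$ and $(S_2)$ vanish. All inequality constraints, sign conditions and complementarity conditions hold exactly. Thus $(x,y)$ is $|x_{s+2}|$-stationary, which proves (c).

*Step 5: Nondegeneracy.* In Case 1, the pair $(x,y)$ is a KKT point, and all active inequality constraints have positive multipliers. Consider the equations

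$$h=0,\qquad g=0,\qquad x_iy_i=t\ \ (i\le s+1),\qquad y_{s+2}=1.$$

Their Jacobian with respect to $(x_{s+2},x_{s+1},y)$ is triangular and nonsingular. They therefore define a manifold with local coordinates $w$. By (5.4), the only remaining active constraint, $n-s-e^Ty\le0$, reads on this manifold

$$t\Big(\Delta+\sum_{i=1}^s(w_i-z_i)+\sum_{i=2}^s(w_i-z_i)^2\Big)\le0.$$

Its derivative with respect to $w_1$ is nonzero, so LICQ holds. On the submanifold where this constraint is active as well, $w_2,\dots,w_s$ are local coordinates, and

$$f=-\sum_{i=1}^sw_i=\text{const}+\sum_{i=2}^s(w_i-z_i)^2.$$

The Hessian of this function is positive definite. It represents the Hessian of the Lagrangian on the tangent space of the active constraints, so (d) follows. □

## 6 Application to the choice of parameters

Theorems 4.1 and 5.1 together give the characterization announced in the introduction.

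**Corollary 6.1** *Let $s\ge2$, $r>1$ and $\alpha\in(0,\infty]$.*

(a) *If (1.2) holds, then $E_\alpha$ has Lebesgue measure zero for every $r$-admissible problem. The supremum of the Hausdorff dimension of $E_\alpha$ over these problems is the number $d$ from (1.3).*

(b) *If (1.2) fails, there is an $r$-admissible problem with $E_\alpha=(0,\infty)$.*

*Proof* Condition (1.2) holds if and only if $\alpha>1$ and $d\le1$, and it implies $r\ge3$. Hence (a) follows from Theorem 4.1 and from Theorem 5.1 with $\delta\uparrow d$.

If $\alpha>1$ and $d>1$, statement (b) is Theorem 5.1 with $\delta=1$. If $\alpha\le1$, choose $\alpha'>1$ with $s/r+1/\alpha'>1$ and use $E_{\alpha'}\subseteq E_\alpha$. □

For example, tolerances $O(t_k^2)$ suffice exactly when $r\ge2s$. At the critical smoothness $r=2s-1$, one needs $\alpha\ge2+1/(s-1)$. For admissible problems with $C^\infty$ constraints, every $\alpha>1$ works, and $E_\alpha$ has dimension zero.

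Together with [10, Theorem 4.7], we also obtain a counterpart of [10, Corollary 5.4].

**Corollary 6.2** *Let (1.1) be $r$-admissible with $s\ge2$, and let (1.2) hold. Draw $t_0$ from a probability distribution on $(0,\infty)$ with a density. Then the following holds almost surely: for every sequence of $O(t_k^\alpha)$-stationary points $(x^k,y^k)$ of $NLP(t_k)$, each limit point of $\{x^k\}$ is CC-AM-stationary, and each CC-AM-regular limit point is CC-M-stationary.*

The next example shows that MFCQ for the standard constraints can be neither dropped nor replaced by CC-AM-regularity of the limit.

**Example 6.3** Let $n=2$, $s=1$, $f(x):=-x_1$ and

$$g_1(x):=\exp(-x_2^{-2})\big(1-x_1-x_1x_2\sin(x_2^{-3})\big),\qquad g_2(x):=1-x_1-2x_2,$$

with $g_1(x_1,0):=0$. All data are $C^\infty$. For $x$ near $\hat x:=(1,0)^T$, we have $K_{\hat x}(x)=(-\infty,0]\times\mathbb R$. Hence $\hat x$ is CC-AM-regular but not CC-AM-stationary.

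Let $F(v):=v+1+\sin(v^3)/v$ and $v_j:=((2j+1)\pi)^{1/3}$. For large $j$, we have $F'<0$ on the interval $\{v\mid|v^3-v_j^3|\le\pi/4\}$. The values of $F$ at its endpoints are $v_j+1\pm1/(\sqrt2v_j)+O(v_j^{-2})$. Since $v_{j+1}-v_j=O(v_j^{-2})$, the images of these intervals cover all large numbers. Thus, for every small $t$, there is a large $\bar v$ with $F(\bar v)=1/t$ and $F'(\bar v)<0$. Define

$$\bar x_2:=1/\bar v,\qquad1/\bar x_1:=1/t-\bar v,\qquad\bar y_i:=t/\bar x_i.$$

This point is feasible for $NLP(t)$, with $g_1(\bar x)=0$ and $g_2(\bar x)<0$. Moreover, $\bar x\to\hat x$ as $t\downarrow0$.

Every nearby feasible point satisfies $1/t-v\le1/x_1\le F(v)-v$, where $v:=1/x_2$. This forces $v\le\bar v$ and $x_1\le\bar x_1$, so $(\bar x,\bar y)$ is a local minimizer. LICQ holds there because $F'(\bar v)\ne0$, so it is a KKT point. Hence $E_\infty=(0,\infty)$.

For general $s$, append $s-1$ variables with the constraints $x_i=1$. This only replaces $1/t$ by $1/t-(s-1)$ in the argument above.

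## 7 Final remarks

For $s\ge2$ and geometric parameter sequences, we have determined the smoothness and accuracy that the global regularization needs on admissible problems in order to produce CC-AM-stationary limits for almost every initial parameter. The method analyzed in [10] needs only $C^1$ data and vanishing tolerances. For the global regularization, no fixed finite smoothness suffices for all $s$, and tolerances of order $t_k$ do not suffice at any finite smoothness.

The formulation in [3] contains the additional constraint $y\ge0$. Our examples apply to it without change, since their iterates satisfy $y>0$. The upper bound for exact KKT points also carries over, because the multipliers of $y\ge0$ vanish at such points, see the proof of [3, Theorem 3.1].

As in [3, 10], our statements concern all sequences of stationary points that the method permits. We do not claim that a particular warm-started solver selects the iterates from Sect. 5. For $s=1$, Theorem 4.1 provides an upper bound when $r\ge3$, but we have not determined the sharp threshold in that case.

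## References

1. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Am. Math. Soc. **117**, 279–283 (1993)
2. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
3. Branda, M., Bucher, M., Červinka, M., Schwartz, A.: Convergence of a Scholtes-type regularization method for cardinality-constrained optimization problems with an application in sparse robust portfolio optimization. Comput. Optim. Appl. **70**, 503–530 (2018)
4. Broesamle, F.P.: A general penalty-method and a general regularization-method for cardinality-constrained optimization problems. Preprint, Optimization Online (2026)
5. Bucher, M., Schwartz, A.: Second-order optimality conditions and improved convergence results for regularization methods for cardinality-constrained optimization problems. J. Optim. Theory Appl. **178**, 383–410 (2018)
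6. Burdakov, O.P., Kanzow, C., Schwartz, A.: Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. SIAM J. Optim. **26**, 397–425 (2016)
7. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
8. Falconer, K.: Fractal Geometry: Mathematical Foundations and Applications, 2nd edn. Wiley, Chichester (2003)
9. Grinberg, E.L.: On the smoothness hypothesis in Sard's theorem. Am. Math. Mon. **92**, 733–734 (1985)
10. Kanzow, C., Raharja, A.B., Schwartz, A.: Sequential optimality conditions for cardinality-constrained optimization problems with applications. Comput. Optim. Appl. **80**, 185–211 (2021)
11. Kanzow, C., Schwartz, A.: A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. SIAM J. Optim. **23**, 770–798 (2013)
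12. Kanzow, C., Schwartz, A.: The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Math. Oper. Res. **40**, 253–275 (2015)
13. Lämmel, S., Shikhman, V.: Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems. Math. Program. (2025). https://doi.org/10.1007/s10107-024-02082-3
14. Moreira, C.G.: Hausdorff measures and the Morse–Sard theorem. Publ. Mat. **45**, 149–162 (2001)
15. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. **11**, 918–936 (2001)
16. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
17. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
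18. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515 (1983)
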